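# A Short Proof of the Convergence Rate of the NPMLE Based on Multivariate Current Status Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng (2009) obtained a Hellinger convergence rate for the nonparametric maximum likelihood estimator (NPMLE) from multivariate current status data, in which several lifetimes may share a censoring time. This paper gives an elementary, self-contained proof of that theorem, assuming that the censoring times have a bounded joint density and that the lifetime density is bounded away from zero on its supporting cube. No entropy bound, chaining or truncation is used. In dimension two or more, the fitted density is expanded over dyadic boxes, the coefficients are rounded at random without bias, and Jensen's inequality is applied. This gives a strictly better power of the sample size. In dimension one, a short martingale argument gives the known cube-root rate.

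**Keywords and Phrases:** Convergence Rate, Current Status, Dyadic Decomposition, Hellinger Distance, Nonparametric Maximum Likelihood Estimation, Randomized Rounding.

**AMS Classification:** 62G20; 62N01; 62H12.

## 1 Introduction

In many medical and demographic studies, each of several lifetimes is inspected once, and one learns only whether it has already ended. For a single lifetime, Groeneboom and Wellner (1992) developed the theory of the NPMLE, and van de Geer (1993) proved the Hellinger rate $n^{-1/3}$. For several lifetimes, Yu, Yu and Wong (2006) studied consistency. Deng (2009, Theorem 4.2) found a rate for every way of sharing the inspection times among the lifetimes. When each of $d\ge2$ lifetimes has its own inspection time, and both joint densities are bounded above and below on a cube, Gao and Wellner (2013) improved the rate to $n^{-1/3}(\log n)^{(5d-4)/6}$.

Both multivariate rate proofs rest on empirical process theory. Deng applies results of van de Geer (1996), which combine an entropy bound for convex hulls with a general rate theorem for likelihoods. Gao and Wellner combine a general rate theorem with the bracketing entropy bound of Gao (2013). Both also truncate the true density where it is small, and estimate the resulting tail integrals.

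The aim here is to prove Deng's theorem without these tools. The fitted density is a mixture of indicators of boxes. It is therefore almost a nonnegative combination of dyadic boxes whose coefficients sum to at most a power of $\log n$. We round the coefficients to a lattice, on which one weighted sum of likelihood ratios controls all candidates at once. Because the rounding is unbiased, it has no first-order effect on the log likelihood, and this makes chaining unnecessary.

The ingredients have earlier sources. The weighted sum of square-root likelihood ratios is due to Barron and Cover (1991). Its extension to continuous coefficients by random discretization, in the spirit of Maurey's sampling argument, was developed for $\ell_1$-penalized estimators by Barron, Huang, Li and Luo (2008) and Chatterjee and Barron (2014). Averaging the fitted and true densities is a device of Birgé and Massart (1993), and dyadic decomposition of boxes is standard in discrepancy theory. The univariate argument follows the martingale approach to isotonic estimation; see Groeneboom and Wellner (1992) and Zhang (2002). What is added here is the combination of dyadic boxes and unbiased rounding for the unpenalized NPMLE, with a treatment of small densities that needs no truncation.

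Section 2 sets out the model, and Section 3 describes the NPMLE and its dyadic approximation. The rates are stated in Section 4, and Section 5 contains closing comments. All proofs are in the Appendix.

## 2 Notation and Assumptions

Let $\boldsymbol X=(X_1,\dots,X_d)$ be the lifetimes, with distribution $F$, and let $\boldsymbol C=(C_1,\dots,C_p)$ be the censoring times, with distribution $G$. The lifetimes are divided into $p$ groups of sizes $d_1,\dots,d_p$, and $r(j)$ denotes the group of $X_j$. Put
$$\alpha=\max_r d_r,\qquad \beta=\operatorname{card}\{r:d_r=\alpha\}.$$
The data $Y_1,\dots,Y_n$ are independent copies of $(\boldsymbol C,\boldsymbol\Lambda)$, where $\Lambda_j=I\{X_j<C_{r(j)}\}$. We use the following conditions.

(A1) $F$ has a Lebesgue density and is concentrated on $[0,M]^d$.

(A2) $G$ has a Lebesgue density $g$ and is concentrated on $[0,M]^p$.

(A3) $\boldsymbol X$ and $\boldsymbol C$ are independent.

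(S1) $g$ is bounded.

(S2) The density of $F$ is bounded away from zero on $[0,M]^d$.

Deng also assumes that the density of $F$ is bounded above and that $\boldsymbol C$ is bounded away from zero. Neither is needed here. He states (S2) on the support of $\boldsymbol X$, and the lower bound for the density of the data in his proof takes this support to be the cube, as we do.

By rescaling, let $M=1$. The letter $K$ denotes constants that may change from line to line. They depend only on $d$, on $\sup g$ and, where (S2) is used, on the lower bound in (S2).

## 3 NPMLE of $F(\boldsymbol x)$

For $\boldsymbol x\in[0,1]^d$ and $\boldsymbol\lambda\in\{0,1\}^d$, let
$$B(\boldsymbol x,\boldsymbol\lambda)=\{\boldsymbol c\in(0,1]^p: I\{x_j<c_{r(j)}\}=\lambda_j\text{ for all }j\}.$$
Each constraint reads $c_{r(j)}>x_j$ or $c_{r(j)}\le x_j$. Hence this set is a box $\prod_r(u_r,v_r]$, possibly empty.

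Let $\mu$ be the product of $G$ and counting measure on $\{0,1\}^d$. If $\boldsymbol X$ has distribution $H$, one observation has $\mu$-density
$$\phi_H(\boldsymbol c,\boldsymbol\lambda)=\int I\{\boldsymbol c\in B(\boldsymbol x,\boldsymbol\lambda)\}\,dH(\boldsymbol x).$$
The NPMLE $\hat F_n$ is any measurable choice of maximizer of $\prod_i\phi_H(Y_i)$ over distributions $H$ on $[0,1]^d$. Every value of this likelihood is attained by a finitely supported $H$, so Deng's estimator is included. Write $\phi=\phi_F$ and $\hat\phi=\phi_{\hat F_n}$. The Hellinger distance between $\mu$-densities is given by
$$h^2(\phi_1,\phi_2)=\frac12\int(\sqrt{\phi_1}-\sqrt{\phi_2})^2d\mu=1-\int\sqrt{\phi_1\phi_2}\,d\mu .$$

Let $n\ge2$ and $L=1+\lceil2\log_2n\rceil$. A *dyadic interval* is an interval $((k-1)2^{-l},k2^{-l}]\subseteq(0,1]$ with integers $k$ and $0\le l<L$. A *cell* is a set $R=I_1\times\dots\times I_p\times\{\boldsymbol\lambda\}$ in which each $I_r$ is a dyadic interval. There are $N\le2^{d+pL}$ cells, and each point lies in exactly $L^p$ of them. For a nonnegative vector $a=(a_R)$ indexed by the cells, put
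$$|a|=\sum_Ra_R,\qquad f_a=\sum_Ra_RI_R .$$

**Lemma 3.1.** *Under (A2) and (S1), for each distribution $H$ on $[0,1]^d$ there is a vector $a\ge0$ such that*
$$f_a\ge\phi_H,\qquad \int(f_a-\phi_H)\,d\mu\le Kn^{-2},\qquad |a|\le2^d(2L)^p .$$

## 4 Asymptotic Properties of NPMLE

The following is the rate theorem of Deng (2009, Theorem 4.2).

**Theorem 4.1.** *Under (A1)–(A3), (S1) and (S2),*
$$h(\hat\phi,\phi)=\begin{cases}O_p\Big(n^{-\frac{(1+\alpha)(1+d)}{2(1+\alpha+d+3\alpha d)}}(\log n)^{\frac{\alpha d(\beta-1)}{(1+\alpha)(1+2d)}}\Big)&\text{if }\alpha>1,\\[2mm] O_p\Big(n^{-\frac{1+d}{2+4d}}(\log n)^{\frac{d^2}{2(1+2d)}}\Big)&\text{if }\alpha=1.\end{cases}$$

We deduce it from two finite-sample bounds. In the first, $F$ enters only through
$$J_s=\int_{\{\phi>0\}}\phi^{-s}\,d\mu=E\,\phi(Y_1)^{-1-s}.$$

**Proposition 4.1.** *Under (A1)–(A3) and (S1), for all $n\ge2$, $0\le s\le1$ and $0<\epsilon\le1$,*
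$$E\,h^2(\hat\phi,\phi)\le K\left\{\frac{(\log n)^{1+3p/2}}{n\epsilon}+J_s\,\epsilon^{1+s}\right\}.$$

**Proposition 4.2.** *If $d=1$ and (A1)–(A3) hold, then $E\,h^2(\hat\phi,\phi)\le Kn^{-2/3}$ with an absolute constant $K$.*

The $L_2$ rates of Deng (2009, Theorem 4.3) follow. For $D\subseteq\{1,\dots,d\}$, put $H_D(\boldsymbol c)=H\{\boldsymbol x:x_j\le c_{r(j)}\text{ for all }j\in D\}$.

**Corollary 4.1.** *Under the conditions of Theorem 4.1, the rates stated there also hold for $\{\int(\hat F_{n,D}-F_D)^2dG\}^{1/2}$, for every $D$.*

**Remarks**

(i) Under the conditions of Theorem 4.1, the proof gives $h(\hat\phi,\phi)=O_p(n^{-\gamma})$ for every $\gamma<(1+\alpha)/(2+4\alpha)$. For $d\ge2$, this improves the power of $n$ in the theorem.

(ii) Let $\alpha=1$, under the same conditions. In Proposition 4.1 take $s=1-1/\log n$ and $\epsilon=n^{-1/3}(\log n)^{(d+2)/6}$, with $n$ large. Then $\epsilon^s\le e\epsilon$, and (A.4) below gives $J_s\le K(\log n)^d$. Hence
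$$h(\hat\phi,\phi)=O_p\big(n^{-1/3}(\log n)^{(2d+1)/3}\big).$$
This power of the logarithm is larger than that of Gao and Wellner (2013) for $2\le d\le5$, equal for $d=6$, and smaller for $d\ge7$.

(iii) Since $J_0\le2^d$, Proposition 4.1 gives the rate $n^{-1/4}$, up to logarithms, without (S2). This already implies the conclusion of Theorem 4.1 when $(\alpha-1)(d-1)>2$.

## 5 Concluding Remarks

For $d\ge2$, the proof uses only that the NPMLE has likelihood at least that of $F$, so it applies to every estimator with this property. The case $d=1$ is treated separately because Remark (ii) gives the factor $\log n$ there, while the theorem requires $(\log n)^{1/6}$.

No optimality is claimed for the rates in Remarks (i)–(iii). Deng's statements on uniform consistency and on Gumbel–Hougaard copulas are not considered here.

## A Appendix

### The proof of Lemma 3.1

Enlarge each nonempty $B(\boldsymbol x,\boldsymbol\lambda)$ to the smallest box $B^+(\boldsymbol x,\boldsymbol\lambda)$ of the same form whose endpoints are multiples of $2^{1-L}$. Since $2^{1-L}\le n^{-2}$, this adds $G$-measure at most $2pn^{-2}\sup g$. Empty boxes are left empty.

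Each side of $B^+$ is the disjoint union of its maximal dyadic subintervals. At most two of these have any given length, because among three the middle one would have its parent inside the side. Thus $B^+(\boldsymbol x,\boldsymbol\lambda)\times\{\boldsymbol\lambda\}$ is a disjoint union of at most $(2L)^p$ cells.

Let $a_R$ be the $H$-measure of the set of $\boldsymbol x$ for which $R$ occurs in one of these $2^d$ decompositions. Then $|a|\le2^d(2L)^p$ and
$$f_a(\boldsymbol c,\boldsymbol\lambda)=\int I\{\boldsymbol c\in B^+(\boldsymbol x,\boldsymbol\lambda)\}\,dH(\boldsymbol x),$$
which gives the other two assertions. ∎

### The proof of Proposition 4.1

Put $\delta=\epsilon L^{-p/2}$. For $a\ge0$, define
$$\psi_a=\frac{\phi+f_a}2,\qquad \rho(a)=\int\sqrt{\psi_a\phi}\,d\mu,\qquad \ell(a)=\frac12\sum_{i=1}^n\log\frac{\psi_a(Y_i)}{\phi(Y_i)} .$$
Note that $\phi(Y_i)>0$ almost surely, and that $\rho$ is concave.

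*Step 1: lattice points.* For fixed $a$, independence gives $Ee^{\ell(a)}=\rho(a)^n\le e^{-n\{1-\rho(a)\}}$. Summing over $z\in\{0,1,2,\dots\}^N$, set
$$S=\sum_z(2N)^{-|z|}\exp\big[\ell(\delta z)+n\{1-\rho(\delta z)\}\big].$$
Then $ES\le\{1-1/(2N)\}^{-N}\le2$. Each term is at most $S$, so simultaneously for all $z$,
$$n\{1-\rho(\delta z)\}\le\log S+|z|\log(2N)-\ell(\delta z).\tag{A.1}$$

*Step 2: rounding.* Fix the data and any $a\ge0$. Choose independent variables $Z_R\in\{\lfloor a_R/\delta\rfloor,\lfloor a_R/\delta\rfloor+1\}$ with means $a_R/\delta$. Write $E'$ for expectation over $Z$ alone, and put $\tilde\psi=\psi_{\delta Z}$.

At each point, $\tilde\psi$ has mean $\psi_a$. Its variance is at most $L^p\delta^2/4=\epsilon^2/4$, since only $L^p$ cells contain the point. Both $\psi_a$ and $\tilde\psi$ are at least $\phi/2$. Therefore, where $\phi>0$,
$$E'\frac{\psi_a}{\tilde\psi}=1+E'\frac{(\tilde\psi-\psi_a)^2}{\psi_a\tilde\psi}\le1+\frac{\epsilon^2}{\phi^2}.$$
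For $t\ge0$ and $0<q\le1$ we have $(1+t)^q\le1+t^q$, and hence $\log(1+t)\le t^q/q$. With $q=(1+s)/2$, Jensen's inequality now gives
$$E'\log(\psi_a/\tilde\psi)\le\log(1+\epsilon^2/\phi^2)\le2(\epsilon/\phi)^{1+s}.$$
Also $E'|Z|=|a|/\delta$, and $E'\rho(\delta Z)\le\rho(a)$ by concavity. Averaging (A.1) over $z=Z$, we obtain, simultaneously for all $a\ge0$,
$$n\{1-\rho(a)\}\le\log S+\frac{|a|\log(2N)}\delta-\ell(a)+\sum_{i=1}^n\Big(\frac\epsilon{\phi(Y_i)}\Big)^{1+s}.\tag{A.2}$$

*Step 3: the NPMLE.* Take $a$ from Lemma 3.1 with $H=\hat F_n$, and put $\bar\phi=(\phi+\hat\phi)/2$. Then $\psi_a\ge\bar\phi\ge(\phi\hat\phi)^{1/2}$. Since $\hat\phi$ has likelihood at least that of $\phi$, it follows that $\ell(a)\ge0$. By the Cauchy–Schwarz inequality and Lemma 3.1,
$$\rho(a)\le\int\sqrt{\bar\phi\phi}\,d\mu+\int\sqrt{(\psi_a-\bar\phi)\phi}\,d\mu\le1-h^2(\bar\phi,\phi)+K/n .$$
Moreover $h(\hat\phi,\phi)\le4h(\bar\phi,\phi)$, because $\hat\phi-\phi=2(\bar\phi-\phi)$ and $\bar\phi^{1/2}+\phi^{1/2}\le2(\hat\phi^{1/2}+\phi^{1/2})$. Finally, $|a|\log(2N)/\delta\le KL^{1+3p/2}/\epsilon$. Thus (A.2) yields
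$$\frac n{16}\,h^2(\hat\phi,\phi)\le K+S+\frac{KL^{1+3p/2}}\epsilon+\sum_{i=1}^n\Big(\frac\epsilon{\phi(Y_i)}\Big)^{1+s}.$$
Taking expectations proves the proposition. ∎

### The proof of Proposition 4.2

Here the observations are $(C_i,\Lambda_i)$. Let $Q$ be the quantile function of $G$. The variables $U_i=G(C_i)$ are uniform, and $Q(U_i)=C_i$ almost surely. Define nondecreasing functions $\theta,\hat\theta:(0,1)\to[0,\pi/2]$ by
$$\sin^2\theta(u)=\phi(Q(u),1),\qquad\sin^2\hat\theta(u)=\hat\phi(Q(u),1).$$
Then
$$h^2(\hat\phi,\phi)=\int_0^1\{1-\cos(\hat\theta-\theta)\}\,du\le\frac12\int_0^1(\hat\theta-\theta)^2du .$$

The $C_i$ are almost surely distinct points of $(0,1)$. Hence the numbers $y_i=\sin^2\hat\theta(U_i)$ maximize $\prod_iy_i^{\Lambda_i}(1-y_i)^{1-\Lambda_i}$ among all vectors in $[0,1]^n$ that are nondecreasing in $U_i$. This description is preserved when $u$, $\Lambda_i$ and the angles are replaced by $1-u$, $1-\Lambda_i$ and the complementary angles. It therefore suffices to bound $E\int(\hat\theta-\theta)_+^2du$.

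For $0<t<\pi/4$ and $b>0$, we claim that
$$\int_0^1P\{\hat\theta(u)>\theta(u)+2t\}\,du\le\frac{\pi b}t+e^{-nbt^2/3}.\tag{A.3}$$
We may assume $b<1$. Since $\int_0^{1-b}\{\theta(u+b)-\theta(u)\}\,du\le\pi b/2$, all $u$ outside a set of measure at most $b+\pi b/(2t)\le\pi b/t$ satisfy
$$u+b<1,\qquad\theta(u+b)\le\theta(u)+t .$$
Fix such a $u$. Assume $\theta(u)+2t<\pi/2$, since otherwise the event in (A.3) is empty. Put $v=\sin^2(\theta(u)+t)$ and $w=\sin^2(\theta(u)+2t)$, so that $0<v<w<1$.

Condition on all the $U_i$. Label those not exceeding $u+b$ as $U_1>U_2>\cdots$, and let $m$ be the number lying in $[u,u+b]$. Suppose that $\hat\theta(u)>\theta(u)+2t$. Then the labelled points with $y_i>w$ are the first $k$, for some $k\ge m$.

For small $\eta>0$, replacing $y_i$ by $y_i-\eta y_i(1-y_i)$ for $i\le k$ preserves the ordering. It multiplies the likelihood, which is positive, by $\prod_{i\le k}\{1-\eta(\Lambda_i-y_i)\}$. Maximality therefore gives $\sum_{i\le k}\Lambda_i\ge\sum_{i\le k}y_i\ge kw$. It follows that $\prod_{i\le k}W_i\ge1$, where
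$$W_i=\Big(\frac wv\Big)^{\Lambda_i/2}\Big(\frac{1-w}{1-v}\Big)^{(1-\Lambda_i)/2}.$$
Indeed, the logarithm of this product increases with $\sum_{i\le k}\Lambda_i$. When that sum is $kw$, it equals $k/2$ times a Kullback–Leibler divergence.

The labelled $\Lambda_i$ are conditionally independent, with means at most $v$. So each $W_i$ has conditional mean at most
$$\sqrt{wv}+\sqrt{(1-w)(1-v)}=\cos t .$$
Thus the successive products of $W_i/\cos t$ form a nonnegative supermartingale starting at 1. On the event considered, it reaches the level $(\cos t)^{-m}$. By the maximal inequality for nonnegative supermartingales, this has conditional probability at most $(\cos t)^m$. As $m$ is binomial with parameters $n$ and $b$,
$$E(\cos t)^m=\{1-b(1-\cos t)\}^n\le e^{-nbt^2/3},$$
which proves (A.3).

With $b=t(nt^3)^{-3/4}$, the right side of (A.3) is at most $K(nt^3)^{-3/4}$. Integrating the tail probabilities gives
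$$E\int_0^1(\hat\theta-\theta)_+^2du\le K\int_0^\infty t\min\{1,(nt^3)^{-3/4}\}\,dt\le Kn^{-2/3}.\qquad∎$$

### The proof of Theorem 4.1

For $d=1$, the theorem follows from Proposition 4.2 and Markov's inequality.

In any dimension, (S2) gives a constant $\kappa>0$ such that
$$\phi(\boldsymbol c,\boldsymbol\lambda)\ge\kappa\prod_{j=1}^dc_{r(j)}^{\lambda_j}(1-c_{r(j)})^{1-\lambda_j}\ge\kappa\prod_{r=1}^p\{c_r(1-c_r)\}^\alpha .$$
By (S1), it follows that
$$J_s\le K(1-\alpha s)^{-p}\qquad(0\le s<1/\alpha).\tag{A.4}$$
For each fixed $s<1/\alpha$, Proposition 4.1 with $\epsilon=n^{-1/(2+s)}$ now yields
$$h(\hat\phi,\phi)=O_p\Big(n^{-\frac{1+s}{4+2s}}(\log n)^{(2+3p)/4}\Big).$$
As $s\uparrow1/\alpha$, the exponent $(1+s)/(4+2s)$ tends to $(1+\alpha)/(2+4\alpha)$.

In both cases of the theorem, the required power of $1/n$ is
$$\frac{(1+\alpha)(1+d)}{2(1+\alpha+d+3\alpha d)}=\frac{1+\alpha}{2+4\alpha+2\alpha(d-1)/(d+1)} .$$
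For $d\ge2$, this is strictly smaller than $(1+\alpha)/(2+4\alpha)$. Choosing $s$ close enough to $1/\alpha$ absorbs the logarithmic factor and completes the proof. ∎

### The proof of Corollary 4.1

For $G$-almost every $\boldsymbol c$, no coordinate of $\boldsymbol c$ is an atom of a marginal of $\hat F_n$ or $F$. Then $\hat F_{n,D}(\boldsymbol c)-F_D(\boldsymbol c)$ is the sum of $(\hat\phi-\phi)(\boldsymbol c,\boldsymbol\lambda)$ over those $\boldsymbol\lambda$ with $\lambda_j=1$ for all $j\in D$. Both $\hat\phi(\boldsymbol c,\cdot)$ and $\phi(\boldsymbol c,\cdot)$ are probability vectors, so
$$|\hat F_{n,D}-F_D|\le\frac12\sum_{\boldsymbol\lambda}|\hat\phi-\phi|\le\Big\{\sum_{\boldsymbol\lambda}(\hat\phi^{1/2}-\phi^{1/2})^2\Big\}^{1/2}.$$
Hence $\int(\hat F_{n,D}-F_D)^2dG\le2h^2(\hat\phi,\phi)$, and Theorem 4.1 applies. ∎
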